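# The price of certifying all $l_p$-perturbations inside one linear region

Claude

*Autonomous unpublished manuscript*

## Abstract

Croce & Hein (2020) obtain robustness guarantees for ReLU networks wrt all $l_p$-norms by fitting an $l_1$- and an $l_\infty$-ball into the linear region of the input. We determine the worst-case power of such single-region certificates, up to constants depending only on the target accuracy. For bounded data with separated classes in $\mathbb R^d$ and networks of unrestricted size, certifying all norms with $p\in[a,b]$ at once loses a factor

$$\Theta\Big(d\sqrt{\min\{\tfrac{a}{a-1},\,b,\,\log d\}}\Big)$$

against the optimal robust radius of each norm. Thus the pairs $(l_1,l_2)$ and $(l_2,l_\infty)$ cost the same order as a single norm, while $(l_1,l_\infty)$ costs $\Theta(d\sqrt{\log d})$. On a suitable network, the convex hull bound of Croce & Hein attains this last rate for all $p\ge1$ simultaneously. The lower bounds hold for two classes, for every fixed certified accuracy above $1/2$, and for every classifier with convex cells.

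## 1 Introduction

Small changes of the input can alter the decision of a neural network (Szegedy et al., 2014), and protection against one type of change need not carry over to another. This has led to empirical defenses for unions of $l_p$-balls (Tramèr & Boneh, 2019; Maini et al., 2020) and to provable ones (Croce & Hein, 2020; Jiang et al., 2024).

The guarantee of Croce & Hein (2020), which builds on Croce et al. (2019), rests on convexity. If an $l_1$- and an $l_\infty$-ball lie in one linear region and on the correct side of the decision boundary, then so does their convex hull, which contains a large $l_p$-ball for every $p$. Their computation of this ball is exact. It leaves open how much room the linear regions of an accurate network can offer in several norms at once.

Several limits of provable robustness are known. Khoury & Hadfield-Menell (2018) show that exponentially many linear regions are needed to separate two concentric spheres with near-optimal robustness. Mirman et al. (2021) prove impossibility results for interval arithmetic, and Leino (2023) shows that Lipschitz certificates are incomplete for piecewise affine networks. De Bartolomeis et al. (2023) relate the error of certified training to unstable neurons in experiments. For several norms, Tramèr & Boneh (2019) give distributions on which $l_1$- and $l_\infty$-robustness exclude each other. None of these works determines the radii which linear regions can certify when the network is arbitrary.

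A related geometric problem is that of padded partitions of a $d$-dimensional normed space, where the optimal ratio of diameter to padding has order $d$ (see Naor, 2021). This gives neither of the bounds we need. The cells of a padded partition need not be convex, and the cells of a classifier need not have small diameter.

In this paper we prove matching worst-case bounds for every range of $l_p$-norms, for bounded data with separated classes. First, we construct a single ReLU network which certifies every $l_p$-norm, on most of the data, within a factor $O(d\sqrt{\log d})$ of its optimal radius. For comparison, a randomly shifted grid gives $O(d^2)$, and an optimal construction for one norm combined with norm inequalities gives $O(d^{3/2})$. Then, we construct binary tasks on which no network does better, already for the two norms $l_1$ and $l_\infty$. Finally, we find the best certifiable $l_p$-radius when the data are known to admit a classifier robust on a given union of an $l_1$- and an $l_\infty$-ball.

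Our upper bounds are existence results and use very large networks. Our lower bounds concern certificates which stay inside one region. They do not cover verifiers which cross region boundaries, such as that of Wong & Kolter (2018).

## 2 Convex cells and robustness guarantees of ReLU networks

We write $B_p(\rho)$ for the closed $l_p$-ball of radius $\rho$ around the origin of $\mathbb R^d$, and define $p'$ by $\frac1p+\frac1{p'}=1$. Logarithms are natural. We impose no box constraints on the input.

### 2.1 ReLU networks as convex classifiers

**Definition 2.1.** A *convex classifier* $f$ is a finite family of pairwise disjoint convex subsets of $\mathbb R^d$, called *cells*, each carrying a label. The cells need not cover $\mathbb R^d$. Given a set $V\ni0$, we say that $f$ *certifies* $V$ at $(x,y)$ if $x+V$ lies in a single cell with label $y$.

Every ReLU network defines a convex classifier. A cell is obtained by fixing the signs of all hidden preactivations and requiring one output to be strictly larger than the others.

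Let $\rho_p(x)$ be the supremum of the radii $\rho$ such that $B_p(\rho)$ is certified at a correctly classified point $x$. If no preactivation vanishes at $x$, this is the guarantee $\min\{d_p^B(x),d_p^D(x)\}$ of Croce et al. (2019), the smaller of the $l_p$-distances to the region boundary and to the decision hyperplanes. The two extreme norms control all others.

**Theorem 2.1 (Croce & Hein, 2020).** *Let $d\ge2$ and $1<p<\infty$, and let $\alpha$ be the fractional part of $\rho_1(x)/\rho_\infty(x)$. Then*

$$\rho_p(x)\ \ge\ \frac{\rho_1(x)}{\big(\rho_1(x)/\rho_\infty(x)-\alpha+\alpha^{p'}\big)^{1/p'}}\ \ge\ \rho_1(x)^{1/p}\rho_\infty(x)^{1/p'}.\tag{1}$$

### 2.2 Tasks and their optimal radii

A *task* is a probability distribution $\mu$ on $\mathbb R^d\times\{1,\dots,K\}$ with compact support, in which at least two classes occur and different classes have disjoint supports. The *certified accuracy* $\mathrm{acc}(f,V)$ is the probability that $f$ certifies $V$ at $(x,y)\sim\mu$. The *optimal radius* wrt $l_p$ is

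$$\epsilon_p^*=\tfrac12\min\{\|x-x'\|_p:\ (x,y),(x',y')\in\operatorname{supp}\mu,\ y\ne y'\}.$$

This is the supremum of the radii at which some classifier is correct and robust on the whole support. We use the normalization

$$\Delta_p=d^{-1/p}\epsilon_p^*,\qquad D_p=B_p(d^{-1/p'}),\qquad\text{so that}\qquad B_p(\epsilon_p^*/d)=\Delta_pD_p .$$

Since $d^{-1/p}\|v\|_p$ is non-decreasing in $p$ and $\|v\|_\infty\le\|v\|_{\log d}$, we have for $d\ge3$

$$\Delta_p\le\Delta_q\ \text{ and }\ D_p\supset D_q\quad\text{for }p\le q,\qquad\quad \Delta_\infty\le e\,\Delta_{\log d}.\tag{2}$$

## 3 The largest perturbation sets which fit into convex cells

Simultaneous robustness can be costly even on very simple data. Take two points of different classes with difference $e_1+d^{-1/2}\mathbf 1$. Then $\epsilon_1^*\ge\sqrt d/2$ and $\epsilon_\infty^*\ge1/2$, but no classifier is robust wrt both $B_1(1)$ and $B_\infty(d^{-1/2})$. This is a loss of order $\sqrt d$.

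We will see that convex cells lose a factor of order $d$ already for one norm, so one might expect a total loss of $d^{3/2}$. Our first result implies that the two losses do not multiply.

**Proposition 3.1.** *For every $\eta\in(0,\frac12)$ there is $c_0>0$ with the following property. Let $d\ge3$, $1\le\beta\le\log(ed)$ and $a\in[1,\infty]$. For every task in $\mathbb R^d$ there is a ReLU network $f$ with*

$$\mathrm{acc}\Big(f,\ \bigcup_{p\in\{1,2,a,\infty\}}\frac{c_0\,\Delta_\beta}{\min\{p',\beta\}}\,D_p\Big)\ \ge\ 1-\eta .$$

The network runs a noisy binary search on all coordinates in parallel. The comparisons become sharper over time but rarely revise an earlier answer, so the sharp ones involve few coordinates. Each round is realized by a list of half-spaces through correlated sampling (Kleinberg & Tardos, 2002; Holenstein, 2007). Kindler et al. (2008) used this tool to build foams of small surface area, with cells that are not required to be convex.

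The parameter $\beta$ describes a trade-off. A larger $\beta$ exploits the larger separation $\Delta_\beta$, but divides the $l_1$-radius by $\beta$. The next result shows that this cost is necessary, even if the task offers two different ways to recognize the label.

**Proposition 3.2.** *For every $\eta\in(0,\frac12)$ there is $A\ge3$ with the following property. Let $1\le k_1,k_2\le d/A$ be integers and $\tau_1,\tau_2>0$, and put*

$$\gamma_j=\frac{A\tau_j}{\log(d/k_j)},\qquad V_j=B_1(\gamma_j)\cap B_\infty(\gamma_j/k_j).$$

*There is a binary task in $\mathbb R^d$ with finite support such that*

1. *for $j=1,2$, any two points of different classes differ by at least $\tau_j$ in at least $k_j$ coordinates;*
2. *every convex classifier $f$ has $\mathrm{acc}(f,V_1\cup V_2)\le\frac12+\eta$.*

The data lie on products of concentric circles, a variant of the spheres of Gilmer et al. (2018). A codeword selects the inner or the outer circle in each plane, and the codewords receive random labels.

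If many points are certified, Plünnecke's inequality shows that their cells contain many long chords of the outer circles. By convexity they contain the midpoints, which lie on the inner circles. Since the cells are disjoint, only a few of them can have this property at any one location, and these are too few to fit the random labels there.

## 4 Optimal provable robustness with respect to several $l_p$-norms

Combining the two propositions gives our main result.

**Theorem 4.1.** *For every $\eta\in(0,\frac12)$ there are $c,C,d_0>0$ such that the following holds for all $d\ge d_0$ and $1\le a\le b\le\infty$, with $\Lambda=\min\{a',b,\log d\}$.*

*(a) For every task in $\mathbb R^d$ there is a ReLU network $f$ with*

$$\mathrm{acc}\Big(f,\ \bigcup_{p\in[a,b]}B_p\Big(\frac{c\,\epsilon_p^*}{d\sqrt\Lambda}\Big)\Big)\ge1-\eta .$$

*If $a=1$, the network can be chosen so that the bound (1) already gives these radii. That is, with probability at least $1-\eta$ we have $\rho_1(x)^{1/p}\rho_\infty(x)^{1/p'}\ge c\,\epsilon_p^*/(d\sqrt\Lambda)$ for all $p\in[1,b]$.*

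*(b) There is a binary task in $\mathbb R^d$ on which every convex classifier $f$, and in particular every ReLU network, has*

$$\mathrm{acc}\Big(f,\ B_a\Big(\frac{C\epsilon_a^*}{d\sqrt\Lambda}\Big)\cup B_b\Big(\frac{C\epsilon_b^*}{d\sqrt\Lambda}\Big)\Big)\le\frac12+\eta .$$

The worst-case loss for a set of norms is therefore determined by its two extreme members. Table 1 lists the main cases.

**Table 1:** Worst-case ratio of optimal to certified radius.

| norms certified together | order of the loss |
|---|---|
| any single $l_p$ | $d$ |
| $l_1$ and $l_2$ | $d$ |
| $l_2$ and $l_\infty$ | $d$ |
| $l_1$ and $l_p$ | $d\sqrt{\min\{p,\log d\}}$ |
| $l_1$ and $l_\infty$, or all $l_p$ | $d\sqrt{\log d}$ |

Theorem 4.1 compares each norm with its own optimum. One can instead start from the threat model $U=B_1(\epsilon_1)\cup B_\infty(\epsilon_\infty)$ of Croce & Hein (2020). We call a task *$U$-robust* if $x+U$ and $x'+U$ are disjoint whenever $x$ and $x'$ belong to different classes. Equivalently, some classifier is correct and robust wrt $U$ on the whole support.

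**Theorem 4.2.** *For every $\eta\in(0,\frac12)$ there are $c,C,d_0>0$ such that the following holds for all $d\ge d_0$, $0<\epsilon_\infty\le\epsilon_1\le d\epsilon_\infty$ and $p\in[1,\infty]$, with*

$$R_p=\frac{\epsilon_\infty}{d^{1/p'}\,\min\{p',\ \log(ed\,\epsilon_\infty/\epsilon_1)\}} .$$

*(a) For every $U$-robust task there is a ReLU network $f$ with*

$$\mathrm{acc}\big(f,\ B_1(cR_1)\cup B_p(cR_p)\cup B_\infty(cR_\infty)\big)\ge1-\eta .$$

*(b) There is a binary $U$-robust task on which every convex classifier $f$ has $\mathrm{acc}(f,B_p(CR_p))\le\frac12+\eta$.*

In particular, the best $l_\infty$- and $l_2$-radii which can be guaranteed have order $\epsilon_\infty/d$ and $\epsilon_\infty/\sqrt d$, whatever the value of $\epsilon_1$. The best $l_1$-radius has order $\epsilon_\infty/\log(ed\epsilon_\infty/\epsilon_1)$. Raising $\epsilon_1$ from $\epsilon_\infty$ to $d\epsilon_\infty$ improves it only by a factor of order $\log d$.

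## 5 Conclusion

We have determined the worst-case loss of single-region certificates for every range of $l_p$-norms. Certifying all norms costs a factor of order $\sqrt{\log d}$ more than certifying one. For this goal, using only the $l_1$- and $l_\infty$-distances as in (1) is optimal up to constants.

Our hard tasks have exponentially large support and the constants are far from practical, so the results make no prediction for particular image datasets. It remains open how the rates change for networks of polynomial size, and whether certificates based on convex relaxations also pay extra for the pair $(l_1,l_\infty)$.

## A The largest perturbation sets which fit into convex cells

### A.1 Proof of Proposition 3.1

In this proof $C$ denotes absolute constants. Put $\delta=\eta/3$ and rescale the task so that $\Delta_\beta=4/\delta$. Let $q_0=a'$ if $a>1$, and $q_0=2$ if $a=1$. The conjugate exponents of the four balls in the statement then lie in $\{1,2,q_0,\infty\}$. We denote the union of these balls by $V$ and the support of the inputs by $\mathcal X$.

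**Step 1: a randomized sign test.** The test has an input $u\in\mathbb R$ and a parameter $N\ge1$. Let $J$ and $j_0$ be the smallest non-negative integers with $4^J\ge N$ and $4^{j_0}\ge q_0$. Set $\theta_0=0$ and, for $j\ge1$,

$$g_j=2^{-j}+2^{-|j-j_0|},\qquad\theta_j=\theta_{j-1}+2g_j .$$

Note that $\theta_j\le8$. The test keeps a sign $\sigma$, initially $+1$. In round $j=0,\dots,J$ it flips $\sigma$ with probability $1/(1+e^{4^j(\sigma u+\theta_j)})$.

**Lemma A.1.** *For every $u$, the final sign satisfies $\Pr(\sigma u<-9)\le e^{-N}$. The probability of a flip in round $j$ is at most $\pi_j$, where $\pi_0=1$ and $\pi_j=\min\{1,2e^{-4^{j-1}g_j}\}$ for $j\ge1$. Moreover,*

$$\sum_{j=0}^J4^j\pi_j^{1/q}\le C\min\{q,N\}\qquad\text{for }q\in\{1,2,q_0,\infty\}.$$

*Proof.* We claim that after round $j$, for every $g\ge0$,

$$\Pr(\sigma u<-\theta_j-g)\le e^{-4^jg}.\tag{3}$$

The event is empty unless $|u|>\theta_j+g$, and then it says that $\sigma$ is the wrong sign. A wrong sign survives round $j$ with probability at most $e^{4^j(\theta_j-|u|)}$. A correct sign is flipped with probability at most $e^{-4^j(|u|+\theta_j)}$. Both are at most $e^{-4^jg}$, which proves (3). Taking $j=J$ and $g=1$ gives the first assertion.

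Let $j\ge1$. By (3), except with probability $e^{-4^{j-1}g_j}$, round $j$ starts with $\sigma u\ge-\theta_{j-1}-g_j=-\theta_j+g_j$. In this case the flip has probability at most $e^{-4^jg_j}$. This gives the bound $\pi_j$.

The sum is always at most $\sum_{j\le J}4^j\le6N$. For $q\le2$ it is at most $C$, since $g_j\ge2^{-j}$ gives $\pi_j^{1/q}\le2\exp(-2^{j-3})$. For $q=q_0$, the terms with $j\le j_0$ contribute at most $6q_0$. For $j=j_0+i$ with $i\ge1$ we have $g_j\ge2^{-i}$, so the term is at most $8q_04^i\exp(-2^{i-2})$. These terms sum to at most $Cq_0$. $\square$

**Step 2: estimating the input.** Let $\varrho_l=(3/2)^l$ and choose $l_0\ge1$ with $\mathcal X\subset B_\infty(\varrho_{l_0})$. Fix $x\in\mathcal X$ and start with $\hat x=0$. For the levels $l=l_0,\dots,1$ do the following, independently and in parallel for all coordinates $i$. Run the sign test with

$$u=27(x_i-\hat x_i)/\varrho_l,\qquad N=\beta l,$$

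and add $\sigma_i\varrho_l/3$ to $\hat x_i$, where $\sigma_i$ is the resulting sign.

We say that level $l$ errs in coordinate $i$ if $\sigma_i(x_i-\hat x_i)<-\varrho_l/3$ before the update. By Lemma A.1 this has probability at most $e^{-\beta l}$. If $|x_i-\hat x_i|\le\varrho_l$ and level $l$ does not err, then after the update $|x_i-\hat x_i|\le\frac23\varrho_l=\varrho_{l-1}$.

Thus the final error is at most $1$ if no level errs. If $l$ is the first level to err, the final error is at most $\varrho_l+\sum_{k=1}^l\varrho_k/3\le2\varrho_l$. Hence

$$\mathbb E|x_i-\hat x_i|^\beta\le1+2^\beta\sum_{l\ge1}\Big(\frac3{2e}\Big)^{\beta l}\le4^\beta .$$

As $\epsilon_\beta^*=4d^{1/\beta}/\delta$, Markov's inequality gives $\|x-\hat x\|_\beta<\epsilon_\beta^*$ with probability at least $1-\delta$. We output the class whose support is closest to $\hat x$ wrt $l_\beta$. On this event the output is the class of $x$.

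**Step 3: realizing a round by half-spaces.** The *history* before a round is the sequence of the sets of coordinates flipped in earlier rounds. It determines $\hat x$ and all current signs. Given the history, round $j$ of level $l$ flips the set $F\subset\{1,\dots,d\}$ with probability proportional to $e^{\ell_F(x)}$, where

$$\ell_F(z)=-4^j\sum_{i\in F}\big(27\sigma_i(z_i-\hat x_i)/\varrho_l+\theta_j\big).$$

This function is affine. Its gradient has $|F|$ non-zero entries, each of absolute value $\lambda=27\cdot4^j/\varrho_l$.

Let $R$ be an upper bound for all $\ell_F$ on $\mathcal X+V$. Draw independent pairs $(F_n,\vartheta_n)$, $n\ge1$, where $F_n$ is a uniform subset and, independently, $e^{\vartheta_n-R}$ is uniform on $[0,1]$. On input $x$, perform the tests $\ell_{F_n}(x)-\vartheta_n>0$ in order, and flip the set $F_n$ of the first successful test.

Since $\Pr(\vartheta_n<v)=e^{v-R}$ for $v\le R$, this set has the required law. We use an independent list for each of the finitely many histories. The result is a random decision tree with affine tests, drawn independently of $x$, which simulates Step 2 for every $x\in\mathcal X$.

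**Step 4: the tests rarely cut a ball.** Let $B_p(\rho)$ be one of the four balls and $q=p'$. A round *cuts* the ball if one of the affine functions tested on input $x$ in this round vanishes somewhere on $x+B_p(\rho)$. On this set $\ell_F$ ranges over $[\ell_F(x)-h(F),\ell_F(x)+h(F)]$, where $h(F)=\rho\lambda|F|^{1/q}$ and $h(\emptyset)=0$.

Condition on the history and take the first $n$ with $\vartheta_n\le\ell_{F_n}(x)+h(F_n)$. All earlier tests are negative on the whole ball. If moreover $\vartheta_n<\ell_{F_n}(x)-h(F_n)$, then test $n$ is positive on the whole ball and ends the round. So the probability of no cut is at least

$$\frac{\sum_Fe^{\ell_F(x)-h(F)}}{\sum_Fe^{\ell_F(x)+h(F)}}=\frac{\mathbb Ee^{-h(F)}}{\mathbb Ee^{h(F)}}\ge\big(\mathbb Ee^{h(F)}\big)^{-2}\ge1-2\log\mathbb Ee^{h(F)},\tag{4}$$

where the expectations refer to the conditional law of the flipped set.

Put $\nu=1+d\pi_j$ and $H=\rho\lambda\nu^{1/q}$, so that $h(F)\le H(1+|F|/\nu)$. Suppose that $H\le1$. The coordinates flip independently given the history, and $e^t-1\le2t$ on $[0,1]$. Therefore

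$$\log\mathbb Ee^{h(F)}\le H+2H\,\mathbb E|F|/\nu .$$

By Lemma A.1, the average of $\mathbb E|F|$ over the history is at most $d\pi_j\le\nu$. By (4), the round cuts the ball with probability at most $6H$. This bound holds trivially also for $H>1$.

We sum over all rounds, using $\nu^{1/q}\le1+d^{1/q}\pi_j^{1/q}$ and Lemma A.1. The probability that some round cuts the ball is at most

$$C\rho\sum_{l\ge1}\Big(\frac23\Big)^l\big(\beta l+d^{1/q}\min\{q,\beta l\}\big)\le C\rho\big(\beta+d^{1/q}\min\{q,\beta\}\big).$$

We have $\beta\le d^{1/q}\min\{q,\beta\}$. This is clear if $q\ge\beta$, and otherwise $qd^{1/q}\ge q+\log d\ge\beta$. Since $\rho=4c_0d^{-1/q}/(\delta\min\{q,\beta\})$, the probability of a cut is at most $Cc_0/\delta$. We choose $c_0$ as a small multiple of $\delta^2$, so that with probability at least $1-\delta$ none of the four balls is cut.

**Step 5: from the tree to a network.** Truncate all lists at a large finite length, and give an arbitrary label to inputs which exhaust a list. By dominated convergence, the length can be chosen so that this affects $(x,y)\sim\mu$ with probability at most $\delta/2$.

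By Fubini's theorem there is then a fixed finite tree with the following property. On a set of $\mu$-measure at least $1-\frac52\delta$, the output is correct and no test on the path of $x$ vanishes on $x+V$. As $V$ is compact, there is $T\ge1$ such that, on a subset of measure at least $1-3\delta$, these tests have absolute value at least $1/T$ on $x+V$.

Add constant tests equal to $1$ so that all leaves have the same depth. Let $M$ exceed by one the absolute values of all tests on $\mathcal X+V$. Each hidden layer carries a copy of the input $z$, shifted so that it is positive on $\mathcal X+V$. Put $\iota_{\rm root}=1$. If $v$ is the child of a node $w$ which is reached when $\pm\ell_w>0$, define

$$g_v(z)=T\big(\pm\ell_w(z)-M(1-\iota_w(z))\big),\qquad\iota_v=\max\{0,g_v+\tfrac12\}-\max\{0,g_v-\tfrac12\}.$$

This takes two neurons in the layer given by the depth of $v$. The output $f_y$ is the sum of $\iota_v$ over the leaves with label $y$.

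Let $(x,y)$ belong to the subset above. Since $x+V$ is connected, the tests on the path of $x$ have constant sign there. By induction on the depth, on all of $x+V$ we have $g_v\ge1$ and $\iota_v=1$ for nodes on this path, and $g_v\le-1$ and $\iota_v=0$ for all other nodes. So every preactivation has a constant non-zero sign on $x+V$, and the output is the $y$-th unit vector. Hence $\mathrm{acc}(f,V)\ge1-3\delta=1-\eta$. $\square$

### A.2 Proof of Proposition 3.2

We write $hB$ for the $h$-fold sumset of $B$. We use three standard results.

- **Plünnecke's inequality** (Plünnecke, 1970; Petridis, 2012). Let $G,B$ be finite non-empty subsets of an abelian group with $|G+B|\le\lambda|G|$, and let $h\ge1$. Then some non-empty $X\subset G$ satisfies $|X+hB|\le\lambda^h|X|$.
- **Sauer's lemma for half-spaces** (Sauer, 1972). Open half-spaces cut out at most $(|S|+1)^{d+1}$ subsets of a finite set $S\subset\mathbb R^d$.
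- **The maximal inequality** (Boucheron et al., 2013, Chapter 2). If each of $Y_1,\dots,Y_Q$ is an average of $\nu$ independent variables with values in $[0,1]$, then $\mathbb E\max_i(Y_i-\mathbb EY_i)\le\sqrt{\log Q/(2\nu)}$.

We first derive two lemmas from them.

**Lemma A.2.** *Let $G,B,T$ be finite subsets of an abelian group with $G+B\subset T$. Let $\emptyset\ne W\subset hB$ and $\delta\in(0,1)$. Call $(t,u)\in G\times W$ poor if fewer than $\delta^{h+1}|W|$ elements $u'\in W$ satisfy $t+u-u'\in G$. Then at most $2\delta|T||W|$ pairs are poor.*

*Proof.* We remove subsets from $G$ as long as the remainder $G''$ has more than $\delta|T|$ elements. In that case $|G''+B|\le|T|\le|G''|/\delta$, so we can remove a non-empty $X\subset G''$ with $|X+hB|\le\delta^{-h}|X|$. The union $G'$ of the removed sets satisfies

$$|G\setminus G'|\le\delta|T|,\qquad|G'+W|\le\delta^{-h}|G'|\le\delta^{-h}|T| .$$

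At most $\delta|T||W|$ pairs have $t\notin G'$. By the definition of a poor pair, fewer than $\delta^{h+1}|W|$ poor pairs share the same sum $t+u$. So at most $\delta^{h+1}|W||G'+W|\le\delta|T||W|$ poor pairs have $t\in G'$. $\square$

**Lemma A.3.** *For a finite non-empty $S\subset\mathbb R^d$ and $M\ge1$, there is a family $\mathcal F(S,M)$ of at most $(|S|+1)^{(d+1)M^2}$ binary convex classifiers with the following property. For every binary convex classifier with cells $P_1,\dots,P_M$, some possibly empty, a member of the family has cells $P_1',\dots,P_M'$ with the same labels and with $P_i\cap S\subset P_i'$.*

*Proof.* Fix one open half-space for each subset of $S$ which can be cut out. For $i<j$, the convex hulls of $P_i\cap S$ and $P_j\cap S$ are compact and disjoint. So one of the fixed half-spaces, say $H_{ij}$, contains $P_i\cap S$ and misses $P_j\cap S$. Let $H_{ji}$ be its complement and put $P_i'=\bigcap_{j\ne i}H_{ij}$. These sets are convex and pairwise disjoint. There are at most $2^M(|S|+1)^{(d+1)\binom M2}$ choices of labels and half-spaces. $\square$

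Put $\delta=\eta/12$. The input consists of two blocks of coordinates. In Steps 1 and 2 we describe one block and drop its index $j$.

**Step 1: one block.** Set

$$r=8k,\qquad n=\Big\lfloor\frac d{8r}\Big\rfloor,\qquad m=2nr,\qquad N=n^r,\qquad s=\Big\lfloor\frac{\log N}{64\log(1/\delta)}\Big\rfloor .$$

Then $2m\le d/2$, $d\le16nr$ and $\delta^{-2s}\le N^{1/32}$. By choosing $A$ large in terms of $\delta$, we make $n$ as large as we need. Since $N^{1/4}=n^{2k}$, we may thus assume, uniformly in $k\ge1$, that

$$s\ge\frac{k\log(d/k)}{32\log(1/\delta)},\qquad\frac{2^r}\delta\le N^{1/32},\qquad\Big(\frac{em}k\Big)^k\le N^{1/4},\qquad(d+1)\log(N^4+1)\le N^{1/4}.\tag{5}$$

Split $\{1,\dots,m\}$ into $r$ groups of size $2n$. A word $z\in\{0,1\}^m$ is *balanced* if it has $n$ ones in each group. Let $Z$ be a maximal set of balanced words with pairwise Hamming distance at least $k$. A Hamming ball of radius $k$ has at most $(em/k)^k$ elements, so by maximality and (5),

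$$|Z|\ge\binom{2n}n^rN^{-1/4}.\tag{6}$$

Let $\Gamma=(\mathbb Z/6s\mathbb Z)^m$ and $\Omega=Z\times\Gamma$. For $z\in\{0,1\}^m$ and $t\in\Gamma$ define $\phi(z,t)\in\mathbb C^m=\mathbb R^{2m}$ by

$$\phi(z,t)_i=\sqrt2\,\tau\,(2-z_i)\exp\Big(\frac{\mathrm i\pi t_i}{3s}\Big).$$

If $z_i\ne z_i'$, the moduli of the $i$-th entries differ by $\sqrt2\tau$. So points with different words in $Z$ differ by at least $\tau$ in at least $k$ real coordinates.

A *transversal* is a word $I\in\{0,1\}^m$ with a single one in each group. There are $2^rN$ transversals. We call $I$ *free* for $z$ if $z$ vanishes wherever $I$ equals one. Each balanced word has exactly $N$ free transversals.

The vector $\phi(z,t+I)-\phi(z,t)$ has at most $2r=16k$ non-zero real coordinates, each of size at most $2\sqrt2\tau\pi/(3s)\le3\tau/s$. By (5), if $A\ge1536\log(1/\delta)$ then

$$\phi(z,t+I)-\phi(z,t)\in B_1(\gamma)\cap B_\infty(\gamma/k).\tag{7}$$

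**Step 2: hubs and stars.** A *flag* is a triple $(z,t,I)$ with $(z,t)\in\Omega$ and $I$ free for $z$. Its *hub* is $\xi=(z+I,\,t+sI)$. The *star* $S(\xi)\subset\Omega$ consists of the pairs $(z,t)$ which occur in a flag with hub $\xi$.

A flag is determined by its hub and its word. So the elements of a star have distinct words, and $|S(\xi)|\le2^rN\le N^2$. For a uniformly random flag, $(z,t)$ is uniform on $\Omega$, and given $\xi$ it is uniform on $S(\xi)$. By (6),

$$\mathbb E\frac1{|S(\xi)|}=\frac{\#\text{hubs}}{\#\text{flags}}\le\frac{\binom{2n}{n+1}^r|\Gamma|}{N|Z||\Gamma|}\le N^{-3/4}.\tag{8}$$

For a hub $\xi=(\zeta,\theta)$ and any transversal $J$, put $w(\xi,J)=\phi(\zeta\oplus J,\,\theta-sJ)$, where $\oplus$ is addition modulo 2. If $(z,t,I)$ has hub $\xi$ and $J$ is free for $z$, then

$$\tfrac12\big(\phi(z,t)+\phi(z,t+2sI-2sJ)\big)=w(\xi,J).\tag{9}$$

Indeed, if $I_i=J_i$, the $i$-th entry of both sides is $\phi(z,t)_i$. Otherwise $z_i=0$, and the left side is the midpoint of a chord of the outer circle spanning the angle $2\pi/3$. As $\cos(\pi/3)=\frac12$, this is the point of the inner circle with parameter $t_i+s(I_i-J_i)$, which is the entry on the right side.

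**Step 3: the task.** By symmetry assume $N_1\le N_2$. For $\omega_j=(z_j,t_j)\in\Omega_j$ put

$$x(\omega_1,\omega_2)=(\phi_1(\omega_1),\phi_2(\omega_2),0)\in\mathbb R^d .$$

Given labelings $\chi_j:Z_j\to\{1,2\}$, call $(\omega_1,\omega_2)$ *matching* if $\chi_1(z_1)=\chi_2(z_2)$. The task is uniform on the points of the matching pairs, with this common value as label. Property 1 holds by Step 1 for all labelings.

Fix the labelings and a convex classifier. A pair is *good* if it is matching and $V_1\cup V_2$ is certified at its point. In Steps 4 and 5 we bound the fraction of good pairs by a quantity which depends only on the labelings.

**Step 4: most good pairs lie in a few cells.** We define two notions of a heavy cell.

- A cell is *heavy for $(\xi_1,\xi_2)$* if it contains $(w_1(\xi_1,J_1),w_2(\xi_2,J_2),0)$ for at least $\delta^{2s_1+2s_2+1}N_1N_2$ pairs of transversals.
- A cell is *heavy for $(\xi_1,\omega_2)$* if it contains $(w_1(\xi_1,J_1),\phi_2(\omega_2),0)$ for at least $\delta^{2s_1+1}N_1$ transversals.

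Since the cells are disjoint, the numbers of heavy cells are at most $2^{r_1+r_2}\delta^{-2s_1-2s_2-1}$ and $2^{r_1}\delta^{-2s_1-1}$. By (5) and the choice of $s_j$, they are at most

$$M=\lfloor N_2^{1/8}\rfloor\qquad\text{and}\qquad M_1=\lfloor N_1^{1/16}\rfloor,$$

respectively.

Draw independent uniform flags $(\omega_1,I_1)$ and $(\omega_2,I_2)$, with hubs $\xi_1,\xi_2$. Let $\mathcal E$ be the event that $(\omega_1,\omega_2)$ is good and its cell is heavy both for $(\xi_1,\xi_2)$ and for $(\xi_1,\omega_2)$. We claim that

$$\Pr(\text{good})\le\Pr(\mathcal E)+4\delta.\tag{10}$$

Condition on $z_1,z_2$ and work in the group $\Gamma_1\times\Gamma_2$. Let $B$ consist of all elements $(J_1,0)$ and $(0,J_2)$ with $J_j$ free for $z_j$. For a cell $P$, let $T_P$ be the set of $(t_1,t_2)$ whose point lies in $P$, and let $G_P\subset T_P$ be the good ones. By (7) we have $G_P+B\subset T_P$. We apply Lemma A.2 twice, with

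$$W=\{(2s_1J_1,2s_2J_2)\},\ \ h=2s_1+2s_2,\qquad\text{and}\qquad W=\{(2s_1J_1,0)\},\ \ h=2s_1,$$

where the $J_j$ range over the free transversals. These sets have $N_1N_2$ and $N_1$ elements.

Let $t=(t_1,t_2)\in G_P$. If $(t,(2s_1I_1,2s_2I_2))$ is not poor in the first application, then (9) and the convexity of $P$ show that $P$ is heavy for $(\xi_1,\xi_2)$. Likewise, if $(t,(2s_1I_1,0))$ is not poor in the second, then $P$ is heavy for $(\xi_1,\omega_2)$. Since $\sum_P|T_P|\le|\Gamma_1||\Gamma_2|$, each type of poor pair has total probability at most $2\delta$. This proves (10).

**Step 5: a bound which is independent of the classifier.** Fix the hubs and write $S_j=S(\xi_j)$. For a convex classifier on the first block, consider the fraction of $\omega_1\in S_1$ such that $\phi_1(\omega_1)$ lies in a cell with label $\chi_1(z_1)$. Let $\alpha(\xi_1)$ be the maximum of this fraction over classifiers with at most $2M_1$ cells.

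Let $\mathcal F=\mathcal F(x(S_1\times S_2),M)$ be the family of Lemma A.3. It does not depend on the labelings. For $F\in\mathcal F$, $\omega_2\in S_2$ and $y\in\{1,2\}$ define

$$\psi_F(\omega_2,y)=\max_Q\ \frac1{|S_1|}\,\#\{\omega_1\in S_1:\ \chi_1(z_1)=y,\ x(\omega_1,\omega_2)\in Q\},$$

where $Q$ ranges over unions of at most $M_1$ cells of $F$ with label $y$. For fixed $\omega_2$, the slices of the cells are disjoint convex subsets of the first block. Hence

$$\psi_F(\omega_2,1)+\psi_F(\omega_2,2)\le\alpha(\xi_1).\tag{11}$$

Apply Lemma A.3 to the at most $M$ cells which are heavy for $(\xi_1,\xi_2)$. For each $\omega_2$, at most $M_1$ of them are also heavy for $(\xi_1,\omega_2)$. Given the hubs, $(\omega_1,\omega_2)$ is uniform on $S_1\times S_2$, so

$$\Pr(\mathcal E\mid\xi_1,\xi_2)\le\Phi(\xi_1,\xi_2):=\max_{F\in\mathcal F}\frac1{|S_2|}\sum_{\omega_2\in S_2}\psi_F\big(\omega_2,\chi_2(z_2)\big).$$

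Let $\bar\Phi$ be the expectation of $\Phi$ over the random hubs. It depends only on the labelings. By (10), for every convex classifier the fraction of good pairs is at most $\bar\Phi+4\delta$.

**Step 6: random labels.** Choose all values of $\chi_1$ and $\chi_2$ independently and uniformly. The labels within a star are independent, because its words are distinct.

A fixed classifier on the first block has expected agreement at most $\frac12$ on $S_1$. By Lemma A.3 and (5), the maximum defining $\alpha(\xi_1)$ can be taken over a fixed family of at most $\exp(4N_1^{3/8})$ classifiers. The maximal inequality gives

$$\mathbb E_{\chi_1}\alpha(\xi_1)\le\frac12+\sqrt{2N_1^{3/8}/|S_1|}.$$

Similarly, $\log|\mathcal F|\le M^2N_2^{1/4}\le N_2^{1/2}$. The functions $\psi_F$ do not depend on $\chi_2$. So for fixed $\chi_1$, the maximal inequality and (11) give

$$\mathbb E_{\chi_2}\Phi(\xi_1,\xi_2)\le\frac{\alpha(\xi_1)}2+\sqrt{N_2^{1/2}/(2|S_2|)}.$$

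We average over the hubs. By Jensen's inequality and (8), the two square roots contribute at most $\sqrt2N_1^{-3/16}$ and $N_2^{-1/8}$. Both are at most $\delta$ by (5). Thus $\mathbb E\bar\Phi\le\frac14+\frac32\delta$.

Let $\Pi$ be the fraction of matching pairs, so that $\mathbb E\Pi=\frac12$. Since $\eta=12\delta$,

$$\mathbb E[\bar\Phi+4\delta]\le\tfrac14+\tfrac{11}2\delta<\mathbb E\big[(\tfrac12+\eta)\Pi\big].$$

We fix labelings with $\bar\Phi+4\delta<(\frac12+\eta)\Pi$. Then $\Pi>0$, and by Step 5 every convex classifier has certified accuracy less than $\frac12+\eta$. Both classes occur, since otherwise the single cell $\mathbb R^d$ would have certified accuracy one. $\square$

## B Optimal provable robustness with respect to several $l_p$-norms

Let $c_0$ and $A$ be the constants of Propositions 3.1 and 3.2, and take $d_0=A$. For $1\le\lambda\le\log d$ put

$$k(\lambda)=\min\{\lfloor de^{-\lambda}\rfloor,\lfloor d/A\rfloor\}\ge1,\qquad\text{so that}\qquad e^\lambda\le\frac d{k(\lambda)}\le2Ae^\lambda .$$

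Suppose that Proposition 3.2 is applied with $k_j=k(\lambda)$. Property 1 gives $\Delta_p\ge\frac12\tau_j(k_j/d)^{1/p}$. The inequality $\|v\|_p\le\|v\|_1^{1/p}\|v\|_\infty^{1/p'}$ gives $V_j\subset\gamma_j(d/k_j)^{1/p'}D_p$. Therefore

$$\Delta_p\ge\frac{\tau_j}{4eA}\quad\text{if }p\ge\lambda,\qquad\qquad V_j\subset\frac{2eA^2\tau_j}\lambda D_p\quad\text{if }p'\ge\lambda.\tag{12}$$

### B.1 Proof of Theorem 4.1

(a) Let $c=c_0/(2e)$ and $\bar b=\min\{b,\log d\}$. Then $\Lambda=\min\{a',\bar b\}$, and by (2) we have $\Delta_p\le e\Delta_{\bar b}$ for $p\le b$. We have to certify the sets $c\Lambda^{-1/2}\Delta_pD_p$ for all $p\in[a,b]$ at once.

*Case 1: $\Delta_{\bar b}\le\sqrt\Lambda\,\Delta_2$.* Apply Proposition 3.1 with $\beta=2$. The certified set contains $\frac12c_0\Delta_2D_1$. This contains all required sets, since $D_p\subset D_1$ and $\Delta_p\le e\sqrt\Lambda\Delta_2$.

*Case 2: $\Delta_{\bar b}>\sqrt\Lambda\,\Delta_2$.* Apply Proposition 3.1 with $\beta=\bar b$. The certified set contains $\frac12c_0\Delta_{\bar b}D_2$, which contains the required sets with $p\ge2$. It also contains $c_0\Lambda^{-1}\Delta_{\bar b}D_a$. This contains the required sets with $a\le p\le2$, since $D_p\subset D_a$ and $\Delta_p\le\Delta_2<\Lambda^{-1/2}\Delta_{\bar b}$.

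Now let $a=1$, so that $\Lambda=\bar b$. In both cases, on the certified event we have $\rho_1(x)\ge c_0\Delta_\beta/\beta$ and $\rho_\infty(x)\ge c_0\Delta_\beta/d$. Hence

$$\rho_1(x)^{1/p}\rho_\infty(x)^{1/p'}\ge\frac{c_0\epsilon_p^*}d\cdot\frac{\Delta_\beta}{\beta^{1/p}\Delta_p}.$$

In Case 1 the last factor is at least $1/(2e\sqrt\Lambda)$. In Case 2 it is at least $\sqrt\Lambda/\Lambda$ for $p\le2$, and at least $1/(e\sqrt\Lambda)$ for $2\le p\le b$.

(b) Apply Proposition 3.2 with

$$(k_1,\tau_1)=(k(\Lambda),1),\qquad(k_2,\tau_2)=(k(1),\Lambda^{-1/2}).$$

As $b\ge\Lambda$ and $a\ge1$, the first part of (12) gives $\Delta_b\ge1/(4eA)$ and $\Delta_a\ge\Lambda^{-1/2}/(4eA)$. As $a'\ge\Lambda$ and $b'\ge1$, the second part gives

$$V_1\subset\frac{2eA^2}\Lambda D_a\subset\frac{8e^2A^3}{\sqrt\Lambda}\Delta_aD_a,\qquad V_2\subset\frac{2eA^2}{\sqrt\Lambda}D_b\subset\frac{8e^2A^3}{\sqrt\Lambda}\Delta_bD_b .$$

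Since $\Delta_pD_p=B_p(\epsilon_p^*/d)$, the claim holds with $C=8e^2A^3$. $\square$

### B.2 Proof of Theorem 4.2

Let $\kappa=\epsilon_1/\epsilon_\infty$ and $L=\log(ed/\kappa)\in[1,\log(ed)]$.

(a) Let $v$ be the difference of two points of different classes. As the task is $U$-robust, $v\notin B_1(\epsilon_1)+B_\infty(\epsilon_\infty)$, that is, $\sum_i\max\{0,|v_i|-\epsilon_\infty\}>\epsilon_1$. Consequently

$$\|v\|_L^L\ge\epsilon_\infty^{L-1}\sum_{i:\,|v_i|>\epsilon_\infty}|v_i|\ge\kappa\,\epsilon_\infty^L .$$

Thus $\Delta_L\ge\frac12\epsilon_\infty(\kappa/d)^{1/L}\ge\epsilon_\infty/(2e)$. Proposition 3.1 with $\beta=L$ and $a=p$ gives the claim with $c=c_0/(2e)$.

(b) Let $\lambda=\min\{p',L,\log d\}$. Since $L\le2\log d$, we have $\lambda\ge\frac12\min\{p',L\}$. Apply Proposition 3.2 with $k_1=k_2=k=k(\lambda)$ and $\tau_1=\tau_2=\tau=11A\epsilon_\infty$. We have $k\ge de^{-L}/(2A)=\kappa/(2eA)$, and so

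$$k\tau>2\max\{\epsilon_1,k\epsilon_\infty\}.$$

The absolute values of any $k$ coordinates of a vector in $U$ sum to at most $\max\{\epsilon_1,k\epsilon_\infty\}$. By property 1, a difference of points of different classes therefore lies outside $U+U$. As $U$ is symmetric, the task is $U$-robust. Finally, (12) gives

$$V_1=V_2\subset\frac{22eA^3\epsilon_\infty}\lambda D_p\subset B_p(44eA^3R_p),$$

and property 2 completes the proof. $\square$
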